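# THE KERNEL SMOOTHNESS NEEDED FOR LARGE SAMPLE OPTIMALITY OF LEAST SQUARES CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

Suppose a density has a finite mean and a bounded, square integrable second derivative. Let the window be chosen by least squares cross-validation from an interval $[\varepsilon n^{-1/5},\lambda n^{-1/5}]$ around the optimal value. We consider symmetric, compactly supported probability kernels with modulus of continuity $O\{(\log 1/d)^{-a}\}$. We prove that cross-validation is asymptotically optimal for all such kernels and intervals if and only if $a>3/4$. The uniform expansion of the criterion, from which optimality is usually deduced, holds for all such kernels if and only if $a>4/5$. Thus cross-validation can be optimal even when the error in its criterion is of larger order than the loss.

*Key words and phrases.* Asymptotic optimality, cross-validation, density estimation, entropy, modulus of continuity, $U$-process.

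**1. Introduction.** Least squares cross-validation is due to Rudemo (1982) and Bowman (1984), and was first shown to be asymptotically optimal by Hall (1983). Hall assumed that the kernel has two bounded derivatives, and remarked that its smoothness did not seem to matter. Later work has supported this view. Stone (1984) needed only Hölder continuity of a compactly supported kernel, and allowed any bounded density and unrestricted windows. Nolan and Pollard (1987) treated kernels of bounded variation. For selection from a finite list there are oracle inequalities which need no smoothness, but involve the logarithm of the length of the list; see Lerasle, Magalhães and Reynaud-Bouret (2016). It is natural to ask whether Hall's theorem, which concerns exact minimisation over an interval, holds for every continuous kernel, and if not, where it stops. We know of no earlier counterexample or threshold.

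Let $X_1,\dots,X_n$ be independent with density $f$. Put
$$f_n(x\mid h)=(nh)^{-1}\sum_j K\{(x-X_j)/h\},$$
and let $f_{ni}$ be the same estimator computed without $X_i$. The criterion is
$$\alpha_n(h)=n^{-1}\sum_i\int f_{ni}^2(x\mid h)\,dx-2n^{-1}\sum_i f_{ni}(X_i\mid h).$$
Write $R(g)=\int g^2$, $\mathrm{ISE}(h)=R\{f_n(\cdot\mid h)-f\}$ and $T_n=R(f)-2n^{-1}\sum f(X_i)$. Since $T_n$ does not involve $h$, the relevant error is
$$r_n(h)=\alpha_n(h)-\mathrm{ISE}(h)-T_n .$$

A rough calculation shows what can go wrong. Suppose $K$ carries a ripple of height $m^{-a}$ and frequency $e^{Cm}$. By altering remote decimal places of $h$ we can bring $m$ observations into phase, so that they act like ties. (The same recurrence limits the range of consistency of the empirical characteristic function; see Csörgő and Totik, 1983.) Taking $m=n$ lowers the criterion by about $n^{-a}$, which matches the loss when $a=4/5$. However, this reduction is available near every window, and so need not mislead us. For smaller $m$ the reduction is about $m^{-a}\min\{m/n,\,m^2/(n^2h)\}$. This depends on $h$ when $m$ is of order $nh$, and it then matches the loss when $a=3/4$. Our purpose is to show that both exponents are exact. Most of the work goes into proving that no kernel can mislead the minimiser more efficiently than such a ripple.

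**2. Results.** We assume throughout that
$$f''\text{ exists and is bounded and square integrable, and } E|X_1|<\infty. \tag{2.1}$$
Then $f$ and $f'$ are bounded. Condition (2.1) is weaker than Hall's conditions on $f$. Let $\mathcal K_a$ be the class of symmetric, compactly supported densities $K$ such that, for some $C$,
$$|K(z)-K(z')|\le C\{\log(1/|z-z'|)\}^{-a},\qquad 0<|z-z'|\le\tfrac12 .$$
With $k=\frac12\int z^2K(z)\,dz$, define
$$A_n(h)=R(K)/(nh)+k^2R(f'')h^4,$$
and let $h^*=\gamma n^{-1/5}$ minimise $A_n$. It is standard that $E\,\mathrm{ISE}(h^*)\sim A_n(h^*)$. Fix $0<\varepsilon<\gamma<\lambda<\infty$, put $H_n=[\varepsilon n^{-1/5},\lambda n^{-1/5}]$, and let $\hat h$ be any measurable minimiser of $\alpha_n$ on $H_n$.

For smooth kernels, Theorem 1 of Hall (1983) states that
$$\sup_{h\in H_n}|r_n(h)|=o_p(n^{-4/5}). \tag{2.2}$$
Our first theorem provides a substitute. The error may be large, but its lower envelope is flat.

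THEOREM 1. *Assume* (2.1), *and let $K\in\mathcal K_a$ with $3/4<a<1$. Then*
$$\sup_{h\in H_n}|\mathrm{ISE}(h)-A_n(h)|=o_p(n^{-4/5}), \tag{2.3}$$
$$\sup_{h\in H_n}|r_n(h)|=O_p(n^{-a})+o_p(n^{-4/5}). \tag{2.4}$$
*Furthermore, there are constants $m_n$ such that*
$$\min_{h\in H}r_n(h)=-m_n+o_p(n^{-4/5}) \tag{2.5}$$
*uniformly in closed intervals $H\subset H_n$ of length at least $n^{-4}$.*

Apply (2.5) with $H=H_n$ and with $H=[h^*,h^*+n^{-4}]$. In view of (2.3),
$$A_n(\hat h)-m_n+o_p(n^{-4/5})\le\alpha_n(\hat h)-T_n\le A_n(h^*)-m_n+o_p(n^{-4/5}).$$
The function $t\mapsto n^{4/5}A_n(tn^{-1/5})$ does not depend on $n$ and has a unique minimum at $\gamma$. Since the classes $\mathcal K_a$ decrease as $a$ increases, we obtain the following result.

THEOREM 2. *Assume* (2.1), *and let $K\in\mathcal K_a$ with $a>3/4$. Then each of*
$$\hat h/h^*,\qquad \mathrm{ISE}(\hat h)/E\,\mathrm{ISE}(h^*),\qquad \mathrm{ISE}(\hat h)\big/\inf_{h\in H_n}\mathrm{ISE}(h)$$
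*converges to $1$ in probability.*

The endpoint $a=3/4$ cannot be included, whatever the density.

THEOREM 3. *Let $f$ satisfy* (2.1) *and let $\Gamma>1$. There exist $K\in\mathcal K_{3/4}$, $\beta\in(0,\gamma)$ and a sequence of sample sizes along which, whenever $\varepsilon\le\beta$,*
$$P\{\hat h<h^*/\Gamma\ \text{ and }\ \mathrm{ISE}(\hat h)>\Gamma\,E\,\mathrm{ISE}(h^*)\}\to1 .$$

By (2.4), the expansion (2.2) holds when $a>4/5$. This too is best possible.

THEOREM 4. *Let $3/4\le a\le4/5$. There exist $K\in\mathcal K_a$ and a sequence of sample sizes along which, for every $f$ satisfying* (2.1),
$$P\Big\{\min_{h\in H_n}r_n(h)\le-\tfrac13R(f)\,n^{-a}\Big\}\to1 .$$

These thresholds concern whole classes. An individual kernel outside the class may behave well, as kernels of bounded variation do.

To prove (2.5) we regard the first $y$ binary digits of $h$ as $y$ bits which the minimiser may spend on distorting the first $y$ digits of the numbers $X_i/h$. The depth of the envelope is then described by a variational problem with one entropy constraint for each $y$. We show that its value hardly depends on the size of $h$.

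Several tools are borrowed. The upper bound uses the conditioning device of Montanari (2008) and Raghavendra and Tan (2012), which Jain, Koehler and Risteski (2019) applied to mean field approximation. The lower bound is a truncated second moment argument, of the kind used for branching Brownian motion (Bramson, 1978) and for the model of Derrida (1985). In place of their tree structure we use the identity behind Calderón's (1964) reproducing formula.

**3. Proofs.** We take $n$ to be large. Constants $C$ may depend on $f,K,a,\varepsilon,\lambda$ unless otherwise stated, and remainder terms are uniform in $h\in H_n$. Fourier transforms are taken with $e^{-2\pi i\xi u}$.

For a bounded even function $G$ vanishing outside $[-2,2]$, put
$$U(G,h)=(n^2h)^{-1}\sum_{i\ne j}G\{(X_i-X_j)/h\},\qquad \bar G_h(x)=\int G(z)f(x-hz)\,dz .$$
The degenerate part $U^0$ of this $U$-statistic is defined by
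$$U(G,h)=U^0(G,h)+(1-n^{-1})\Big\{2n^{-1}\sum_i\bar G_h(X_i)-\int\bar G_hf\Big\}. \tag{3.1}$$
The expected number of pairs within distance $2\lambda n^{-1/5}$ is $O(n^{9/5})$. This and Taylor's theorem give
$$|U(G,h)|+|U^0(G,h)|\le\|G\|_\infty O_p(1),\qquad |U(G,h)-U^0(G,h)|\le Ch^2\|G\|_\infty\ \text{ if }\textstyle\int G=0. \tag{3.2}$$

LEMMA 1. *Suppose also that $|G|\le1$, $\int|G|\le\eta$, and $G$ has Lipschitz constant at most $2^x$, where $x\ge\log n$. Let $h_1\in H_n$. With probability at least $1-C/n$,*
$$\sup_{h\in H_n,\,h\ge h_1}|U^0(G,h)|\le C\Big\{\frac{\eta x}{n}+\frac{x^2}{n^2h_1}+\Big(\frac{\eta x}{n^2h_1}\Big)^{1/2}\Big\},$$
*where $C$ depends only on $\|f\|_\infty$.*

PROOF. We use Theorem 3.3 of Giné, Latała and Zinn (2000), with the decoupling inequality of de la Peña and Montgomery-Smith (1995). There is a universal $C_0$ such that, for a bounded, symmetric, degenerate kernel $g$, with probability at least $1-C_0e^{-x}$,
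$$\Big|\sum_{i\ne j}g(X_i,X_j)\Big|\le C_0\Big[n(xEg^2)^{1/2}+nx\|g\|_{\rm op}+\{nx^3\sup_uEg^2(u,X_1)\}^{1/2}+x^2\|g\|_\infty\Big].$$
Here $\|g\|_{\rm op}$ is the operator norm on $L^2(f)$.

For the degenerate part of $G\{(u-v)/h\}$ we have $\|g\|_\infty\le4$. Each of $Eg^2$, $\sup_uEg^2(u,X_1)$ and (by Schur's test) $\|g\|_{\rm op}$ is at most $C\eta h$. The resulting bound for the third term is of the order of the geometric mean of those for the second and fourth. Apply the inequality, with $5x$ for $x$, on a grid of mesh $2^{-x}n^{-3}$. The grid has at most $e^{4x}$ points, and $n^2hU^0(G,h)$ varies by $o(1)$ between them. ∎

LEMMA 2. *Let $K$ be a bounded symmetric density on $[-1,1]$, and put $J=K*K-2K$. Then*
$$\alpha_n(h)=A_n(h)+T_n+U^0(J,h)+o_p(n^{-4/5}),$$
$$\mathrm{ISE}(h)=A_n(h)+U^0(K*K,h)+o_p(n^{-4/5}).$$
*The kernel may depend on $n$ if it remains uniformly bounded.*

PROOF. Expanding the squares and using (3.2),
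$$\alpha_n(h)=R(K)/(nh)+U(J,h)+O_p(n^{-1}),$$
$$\mathrm{ISE}(h)=R(K)/(nh)+U(K*K,h)-2n^{-1}\sum\bar K_h(X_i)+R(f).$$
For uniformly bounded even $G$, Taylor's formula shows that $n^{-1}\sum\bar G_h(X_i)-\int\bar G_hf$ differs from $(\int G)\{n^{-1}\sum f(X_i)-R(f)\}$ by at most
$$Cn^{-1/5}\int_{|s|\le2\lambda n^{-1/5}}\Big|n^{-1}\sum f''(X_i-s)-Ef''(X_1-s)\Big|\,ds .$$
This has mean $O(n^{-9/10})$. Also $\int\bar J_hf=R(\bar K_h-f)-R(f)$, and
$$\|\bar K_h-f-kh^2f''\|_2\le h^2\sup_{|s|\le h}\|f''(\cdot-s)-f''\|_2=o(h^2).$$
Substitution in (3.1) gives both formulae. ∎

PROOF OF THEOREM 1. After rescaling we may suppose that $K$ vanishes outside $[-\frac18,\frac18]$. Let $\varphi$ be a smooth symmetric density on that interval. For $y=1,2,4,\dots$, let $K_y$ and $J_y$ be the convolutions of $K$ and $J$ with $2^{y/2}\varphi(2^{y/2}\cdot)$. They are uniformly within $Cy^{-a}$ of $K$ and $J$, and have Lipschitz constants at most $C2^{y/2}$.

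Write $J_y$ and $K_y*K_y$ as telescoping sums over powers of two $y'\le y$, and apply Lemma 1 to each term with $x=C(y'+\log n)$. For $y=O(n^{4/5})$ this yields
$$|U^0(J_y,h)|+|U^0(K_y*K_y,h)|=O_p(y^{1-a}/n)+o_p(n^{-4/5}). \tag{3.3}$$
Take $y$ of order $n^{2/3}$ and put $G=K-K_y$. The squared $L^2$ distance between the estimators with kernels $K$ and $K_y$ is $R(G)/(nh)+U(G*G,h)=O_p(n^{-1})$. Lemma 2 for $K_y$, together with (3.3) and the triangle inequality, now proves (2.3). This proof of (2.3) is also valid for $a=3/4$.

Let $y_0$ and $y_1$ be the least powers of two not below $n^{4/5}$ and $n^{16/15}$, respectively. Let $\sum'$ denote summation over powers of two $y\in(y_0,y_1]$. Define
$$\omega=y_0^{-a},\qquad \delta=\omega n^{-1/5},\qquad \kappa=n^{3/5},\qquad \tau=n^{-5}.$$
Then $\delta$ is of the same order as $y_0^{1-a}/n$. Since $a>3/4$, both $\delta\log^2n$ and $y_1^{-a}$ are $o(n^{-4/5})$.

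Put $L_y=J_{y/2}-J_y$ and $L=\sum'L_y$. Lemma 2, (3.2), (3.3) and (2.3) show that
$$r_n(h)=-U(L,h)+o_p(n^{-4/5}). \tag{3.4}$$
From now on we use only the following properties of $L_y$. It is even, has integral zero, vanishes outside $[-\frac12,\frac12]$, is bounded by $Cy^{-a}$, and has Lipschitz constant at most $C2^{y/2}$. In particular $|L|\le C\omega$. We shall study
$$M(h)=\max_{|t-1|\le\tau}U(L,h/t).$$

*Cells.* For an integer $c$, call $[c,c+1)$ cell $c$. Let $N=(N_c)$ be nonnegative integers with sum $n$, and write $f_c=N_c/(nh)$. Call $(h,N)$ *admissible* if $h\in H_n$, $N_c=0$ for $|c|>n^2$, and
$$|f_c-f(ch)|\le(1+\|f'\|_\infty)h\quad\text{for all }c.$$
In that case $f_c\le C$, $|f_c-f_{c+1}|\le Ch$ and $h\sum f_c=1$.

Assign a cell $c(i)$ to each $i\le n$, using cell $c$ exactly $N_c$ times. Let $B\subset\mathbb R^n$ be the product of these cells. Let $B^+$ and $B^-$ be obtained by lengthening and shortening each side by $n^{-2}$ at both ends. Define
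$$Q(\mathbf u)=(n^2h)^{-1}\sum_{i\ne j}L(u_i-u_j),\qquad Q^*(\mathbf u)=\max_{|t-1|\le\tau}Q(t\mathbf u).$$
On $B^+$, only the $O(n^2h)$ pairs with $|c(i)-c(j)|\le1$ contribute. Hence $Q$ and $Q^*$ are bounded there by $C\omega$, and a change in one coordinate alters them by at most $C\omega/n$. By the bounded differences inequality (McDiarmid, 1989), under any product law on $B^+$,
$$P(|Q^*-EQ^*|\ge r\delta)\le2\exp(-r^2\kappa/C),\qquad r>0, \tag{3.5}$$
and likewise for $Q$. Let $m(h,N)$ be the mean of $Q^*$ under the uniform law on $B$. Replacing $B$ by $B^\pm$ changes this mean by $O(\omega/n)$.

*Profiles.* A *profile* $\rho$ assigns to each cell $c$ a probability density $\rho_c$ on that cell, constant on dyadic intervals of length $2^{-y_1}$. For an integer $y\in[0,y_1]$, let $p^y$ denote the function $p$ averaged over dyadic intervals of length $2^{-y}$. Let $[u]_y$ be $u$ rounded down to a multiple of $2^{-y}$. Put
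$$D_y(\rho_c)=\int\rho_c^y\log_2\rho_c^y,\qquad D_y(\rho)=\sum_cN_cD_y(\rho_c).$$
These quantities are convex in $\rho$ and nondecreasing in $y$.

The kernel $\tilde L(u,v)=\sum'L_y([u]_y-[v]_y)$ is within $C2^{-y_0/2}$ of $L(u-v)$. It is invariant under integer shifts, and vanishes unless $u$ and $v$ lie in equal or adjacent cells. Its bilinear form satisfies
$$\langle p,q\rangle=\iint\tilde L(u,v)p(u)q(v)\,du\,dv,\qquad|\langle p,q\rangle|\le C\sum\nolimits'y^{-a}\|p^y\|_1\|q^y\|_1 . \tag{3.6}$$
The *value* of a profile is $V(\rho)=h\sum_{c,d}f_cf_d\langle\rho_c,\rho_d\rangle$.

The next three lemmas are proved below. Their constants are uniform over admissible pairs, and their entropy conditions apply to all integers $y\in[0,y_1]$.

LEMMA 3. *There is a random profile $\rho$, taking finitely many values, with $ED_y(\rho)\le y+\kappa$ and $m(h,N)\le EV(\rho)+C\delta$.*

LEMMA 4. *If a profile satisfies $D_y(\rho)\le y+2\kappa$, then $m(h,N)\ge V(\rho)-C\delta$.*

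LEMMA 5. *Let $\rho$ be as in Lemma* 3. *Then $EV(\rho)\le Cn^{-a}$. For any other admissible pair $(h',N')$ there is a profile $\rho'$ whose entropies and value, computed for that pair, satisfy $D_y(\rho')\le y+2\kappa$ and $V(\rho')\ge EV(\rho)-C\delta\log^2n$.*

Let $m_n$ be the supremum of $m(h,N)$ over admissible pairs. The lemmas imply that
$$m_n\le Cn^{-a},\qquad|m(h,N)-m_n|\le C\delta\log^2n\quad\text{for every admissible pair}. \tag{3.7}$$
Choose a set $\mathcal H\subset H_n$ of $O(n^5)$ points such that the intervals $\{h/t:|t-1|\le\tau\}$, $h\in\mathcal H$, cover $H_n$. For $h\in\mathcal H$, let $c(i)$ be the cell containing $X_i/h$.

With probability tending to one, all the resulting pairs $(h,N)$ are admissible. Indeed, $P(\max|X_i|>n)\to0$, and cells with $|c|>n^2$ have $EN_c\le nP(|X_1|>n)=o(1)$. For each other cell, Bernstein's inequality gives $P(|N_c-EN_c|>nh^2)\le2\exp(-n^{2/5}/C)$.

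Fix $h\in\mathcal H$ and condition on an admissible assignment of cells. The $X_i/h$ are then independent. In cell $c$ their law is within total variation distance $\min(1,Ch/\bar f_c)$ of the uniform, where $\bar f_c=\int_c^{c+1}f(hu)\,du\ge f_c-Ch$. We may therefore couple them with uniform variables so that on average at most $Cnh^2$ points in each cell are changed. A change in cell $c$ alters $Q^*$ by at most $C\omega(N_{c-1}+N_c+N_{c+1})/(n^2h)$. Thus the conditional mean of $Q^*(\mathbf X/h)$ is $m(h,N)+O(\delta)$.

Since $M(h)=Q^*(\mathbf X/h)+O(\tau\omega)$, it follows from (3.5), (3.7) and a union bound that
$$\max_{h\in\mathcal H}|M(h)-m_n|=O_p(\delta\log^2n)=o_p(n^{-4/5}).$$
Every interval $H$ in (2.5) contains one of the covering intervals, so (3.4) gives (2.5). We also have $\sup_hU(L,h)\le Cn^{-a}+o_p(n^{-4/5})$. The same argument applies to $-L$, and (2.4) follows. It remains to prove the three lemmas.

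PROOF OF LEMMA 3. Let $\mathbf u$ be uniform on $B^-$, and let $\hat t$ be the least maximiser in the definition of $Q^*(\mathbf u)$. Then $\hat t\mathbf u\in B$. Put $Y_i^y=[\hat tu_i]_y$ and $Y_i=Y_i^{y_1}$. We identify $Y_i^y$ with its $y$ binary digits after the point. For a random string $W$, let $\mathcal D(W\mid W')\ge0$ be its length minus its conditional entropy, in bits, given $W'$.

Divide $[1-\tau,1+\tau]$ into $2^y$ equal parts. Suppose $Y^y=(Y_i^y)_{i\le n}$ takes a specified value. Then, for the midpoint $t$ of one of these parts, $t\mathbf u$ lies in a specified cube of side $2^{-y}(1+2n^{-2})$. For each $t$ this has probability at most $2^{1-ny}$. Every value of $Y^y$ therefore has probability at most $2^{y+1-ny}$, and so
$$\mathcal D(Y^y)\le y+1 .$$

Let $S$ contain each index independently with probability $\theta\le\theta_0=n^{-1/2}$, independently of $\mathbf u$. Let $Z_i$ consist of digits $y+1,\dots,y_1$ of $Y_i$. For fixed $S$, subadditivity of entropy and the chain rule give
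$$\sum_{i\notin S}\mathcal D(Y_i^y\mid Y_S)\le\mathcal D(Y^y_{S^c},Y_S)=\mathcal D(Y^y)+\mathcal D(Z_S\mid Y^y).$$
The last term is at most $\sum_{i\in S}\mathcal D(Z_i\mid Y^y,Z_1,\dots,Z_{i-1})$, whose mean over $S$ is at most $\theta\mathcal D(Y)\le\theta(y_1+1)$. Since $\theta_0y_1=O(n^{17/30})$,
$$E_S\sum_{i\notin S}\mathcal D(Y_i^y\mid Y_S)\le y+\kappa. \tag{3.8}$$

The left side equals $(1-\theta)F_y(\theta)$, where $F_y(\theta)=\sum_iE_S\mathcal D(Y_i^y\mid Y_{S\setminus\{i\}})$. Differentiating this polynomial gives
$$F_y'(\theta)=\sum_{i\ne j}E_S\,I(Y_i^y;Y_j\mid Y_{S\setminus\{i,j\}}),$$
where $I$ is conditional mutual information. Now let $\theta$ be uniform on $[0,\theta_0]$. For $y\ge y_0$,
$$E\sum_{i\ne j;\ i,j\notin S}I(Y_i^y;Y_j^y\mid Y_S)\le F_y(\theta_0)/\theta_0\le Cyn^{1/2}. \tag{3.9}$$

For $i\notin S$, let $p_i$ be the conditional law of $Y_i$ given $(S,Y_S)$, with each atom spread uniformly over its dyadic interval. For $i\in S$, let $p_i$ be uniform on cell $c(i)$. Let $\rho_c$ be the average of the $p_i$ with $c(i)=c$, or uniform if there are none. Convexity and (3.8) give $ED_y(\rho)\le y+\kappa$.

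Finally, compare $EQ(\hat t\mathbf u)$ with $EV(\rho)=(n^2h)^{-1}E\sum_{i,j}\langle p_i,p_j\rangle$. Replacing $L$ by $\tilde L$ has a negligible effect. The diagonal and the pairs meeting $S$ contribute $O\{\omega(\theta_0+(nh)^{-1})\}$. For the other pairs, Pinsker's inequality, the Cauchy–Schwarz inequality and (3.9) bound the difference by
$$C\sum\nolimits'y^{-a}\{yn^{1/2}/(n^2h)\}^{1/2}\le C\omega n^{-1/4}.$$
All these errors are $O(\delta)$. ∎

PROOF OF LEMMA 4. We first truncate the profile. Put $\ell=n^{1/15}$, and stop the dyadic martingale $y\mapsto\rho_c^y$ when it first exceeds $2^\ell$. The resulting density $\tilde\rho_c$ is at most $2^{\ell+1}$, and $D_y(\tilde\rho_c)\le D_y(\rho_c)$ by Jensen's inequality.

The densities $\tilde\rho_c^y$ and $\rho_c^y$ agree off the set where stopping has occurred by time $y$. On that set $\tilde\rho_c^y>2^\ell$. Since $x\log x-x+1\ge0$, the common mass they give it is at most $CD_y(\rho_c)/\ell$. By (3.6),
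$$|V(\tilde\rho)-V(\rho)|\le\frac C{n\ell}\sum\nolimits'y^{-a}D_y(\rho)\le\frac{Cy_1^{1-a}}{n\ell}\le C\delta,$$
because $(y_1/y_0)^{1/4}\le C\ell$. Mixing in the uniform density with weight $1/n$ changes $V$ by $O(\omega/n)$ and does not increase $D_y$. We may therefore assume that $1/n\le\rho_c\le2^{\ell+1}$ on cell $c$.

Let $\Pi(\mathbf u)=\prod_i\rho_{c(i)}(u_i)$ and $\Pi^y(\mathbf u)=\prod_i\rho^y_{c(i)}(u_i)$. Define
$$\Omega=\{\mathbf u\in B:\ Q(\mathbf u)\ge V(\rho)-\delta,\ \ \Pi^y(\mathbf u)\le2^{y+3\kappa}\text{ for }0\le y\le y_1\}.$$
Under the density $\Pi$, the mean of $Q$ is $V(\rho)+o(\delta)$. Also $\log_2\Pi^y$ has mean $D_y(\rho)$ and is a sum of $n$ independent terms bounded by $\ell+1$. Since $\kappa^2/(n\ell^2)=n^{1/15}$, Hoeffding's inequality and (3.5) give $\int_\Omega\Pi\ge\frac12$.

Let $g(u)=tu+s$ act on each coordinate, where $(t-1,s)$ is uniform on $[-\tau,\tau]^2$. Put
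$$W(\mathbf u)=E_g\{t^n\,\Pi(g\mathbf u)1_\Omega(g\mathbf u)\}.$$
Then $\int W\ge\frac12$. Since $Q$ is unchanged by a common shift,
$$W(\mathbf u)>0\quad\text{implies}\quad\mathbf u\in B^+\ \text{ and }\ Q^*(\mathbf u)\ge V(\rho)-\delta. \tag{3.10}$$
With $g'$ an independent copy of $g$, and $\sigma=g'g^{-1}$, a change of variables gives
$$\int W^2\le2E\int_\Omega\Pi(\mathbf u)\Pi(\sigma\mathbf u)\,d\mathbf u .$$

Let $\psi_{c,y}=\rho_c/\rho_c^y-1$ on cell $c$, and zero elsewhere. Call $\sigma$ *resonant at $y$* if $|\int\psi_{c,y}(u)\rho_c(\sigma u)\,du|>1/n$ for some occupied cell $c$. If it is not, then
$$\int_\Omega\Pi(\mathbf u)\Pi(\sigma\mathbf u)\,d\mathbf u\le2^{y+3\kappa}\int_B\frac{\Pi(\mathbf u)}{\Pi^y(\mathbf u)}\Pi(\sigma\mathbf u)\,d\mathbf u\le2^{y+3\kappa}(1+3\tau+n^{-1})^n. \tag{3.11}$$

To bound the probability of resonance, write $\psi=\psi_{c,y}$ and let $\Psi(u)=\int_{-\infty}^u\psi$. We have $|\psi|\le n2^{\ell+1}$, and $\psi$ integrates to zero over each dyadic interval of length $2^{-y}$. Hence $\Psi$ vanishes outside cell $c$ and $|\Psi|\le n2^{\ell+1-y}$. By Plancherel's theorem,
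$$\begin{aligned}\int_{1/2}^2\!\int\Big|\int\psi(u)\rho_c(tu+s)\,du\Big|^2ds\,dt&=\int|\hat\rho_c(\xi)|^2\int_{1/2}^2|\hat\psi(t\xi)|^2\,dt\,d\xi\\
&\le2\|\rho_c\|_2^2\int|\hat\psi(\xi)|^2|\xi|^{-1}d\xi\\
&\le4\pi\|\rho_c\|_2^2\|\psi\|_2\|\Psi\|_2\le Cn^22^{4\ell-y}.\end{aligned}$$
The slope of $\sigma$ lies in $[\frac12,2]$, and its slope and intercept have joint density at most $\tau^{-2}$. Chebyshev's inequality and a sum over at most $n$ cells show that resonance at $y$ has probability at most $Cn^{15}2^{4\ell-y}\le2^{\kappa-y}$.

There is no resonance at $y_1$, since $\psi_{c,y_1}=0$. The least nonresonant level therefore exists, and it equals $y$ with probability at most $2^{\kappa+1-y}$. Using (3.11) at that level,
$$\int W^2\le6\sum_{y=0}^{y_1}2^{y+3\kappa}\,2^{\kappa+1-y}\le2^{5\kappa}.$$
By the Cauchy–Schwarz inequality, $\{W>0\}$ has volume at least $2^{-5\kappa-2}$, while $B^+$ has volume at most $2$. Comparing (3.10) with (3.5), for the uniform law on $B^+$, gives $V(\rho)-\delta\le m(h,N)+C\delta$. ∎

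For Lemma 5 we shall cut the profile into pieces and resample them. The following lemma keeps all the entropy constraints in force at once.

LEMMA 6. *Let $j$ range over a finite set with weights $\mu_j>0$, where $\sum\mu_j\le n^3$. Suppose $0\le e_j(0)\le\dots\le e_j(y_1)\le n^3$. There are $\theta_j\in[0,1]$, with $\sum\mu_j\theta_j^2\le C\log^4n$, having this property. If the $\xi_j$ are independent Poisson variables with means at most $(1-\theta_j)\mu_j$, then with probability $1-O(1/n)$,*
$$\sum_j\xi_je_j(y)\le\sum_j\mu_je_j(y)+1\quad\text{for all }y.$$

PROOF. Let $s$ run through the powers of two in $[n^{-4},n^3]$, and let $\nu(s,y)$ be the total weight of $\{j:e_j(y)\ge s\}$. Define $\theta_j$ as the maximum of $\min\{1,\nu(s,y)^{-1/2}\log n\}$ over all $(s,y)$ with $e_j(y)\ge s$, or zero if there are none.

For fixed $s$ these sets increase with $y$. Hence $\{j:\theta_j^2\ge x\}$ has weight at most $\min(n^3,Cx^{-1}\log^3n)$. Integration over $0<x\le1$ gives the bound on $\sum\mu_j\theta_j^2$.

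We may suppose the means equal $(1-\theta_j)\mu_j$. Consider the part of $\sum\xi_je_j(y)$ with $s\le e_j(y)<2s$. If $\nu(s,y)\le\log^2n$, it vanishes. Otherwise, by Bernstein's inequality, it exceeds its mean by more than $\frac12s\,\nu(s,y)^{1/2}\log n$ with probability at most $\exp\{-(\log n)^2/40\}$. We may take a union over $(s,y)$. The permitted excesses are covered by the reduction in the mean, since
$$\sum_j\mu_j\theta_je_j(y)\ge\tfrac12\sum_ss\sum_{j:\,e_j(y)\ge s}\mu_j\theta_j\ge\tfrac12\sum_{s:\,\nu(s,y)>\log^2n}s\,\nu(s,y)^{1/2}\log n .$$
The remaining terms total at most $2n^{-4}\sum\xi_j$, which exceeds $1$ with probability at most $2/n$. ∎

PROOF OF LEMMA 5. Put $\Delta=n^{-1/20}$, and let $\phi_c=\rho_c-1$ on cell $c$ and zero elsewhere. Since $\int L=0$ and $|f_c-f_{c+1}|\le Ch$, we have $|\sum_df_d\int_d^{d+1}\tilde L(u,v)\,dv|\le C\omega h$ for all $u$. Hence, for any admissible pair and any profile,
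$$V(\rho)=h\sum_{c,d}f_cf_d\langle\phi_c,\phi_d\rangle+O(\delta). \tag{3.12}$$
Define $w_c=f_c\sum'(y/y_0)^{-a}\|\phi_c^y\|_1^2$. By (3.6),
$$(f_cf_d)^{1/2}|\langle\phi_c,\phi_d\rangle|\le C\omega(w_cw_d)^{1/2}. \tag{3.13}$$
The numbers $f_c\|\phi_c^y\|_1^2$ are at most $4f_c\le C$. This and Pinsker's inequality show that, for $y>y_0$, their sum over $c$ has mean at most $C\min(y,n)/y_0$. Summing over $y$, and using Minkowski's inequality for the second bound, we obtain
$$E\sum_cw_c\le C(n/y_0)^{1-a}\le C/\Delta,\qquad\Big(E\sum_cw_c^{3/2}\Big)^{2/3}\le C\sum\nolimits'(y/y_0)^{2/3-a}\le C. \tag{3.14}$$
In particular $EV(\rho)\le C\delta(n/y_0)^{1-a}\le Cn^{-a}$.

*Cutting.* Lay half-open intervals of lengths $\pi_c=w_c^{1/2}+\Delta$, $|c|\le n^2$, end to end in order. Mark cell $c$ if its interval meets $\zeta+\mathbb Z$, where $\zeta$ is an independent uniform variable on $[0,1)$. Given $\rho$, this has probability at most $\pi_c$. By (3.13) and (3.14), deleting from (3.12) all terms which involve a marked cell changes its mean by at most
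$$C\delta\,E\sum_c(w_c^{3/2}+\Delta w_c)\le C\delta .$$
A *piece* is a maximal run of unmarked cells in $|c|\le n^2$, together with their densities. The $\pi_c$ in a piece sum to at most $1$. Thus a piece has at most $1/\Delta$ cells, and by the Cauchy–Schwarz inequality
$$\Big(\sum_{c\in\text{piece}}w_c\Big)^2\le\sum_{c\in\text{piece}}w_c^{3/2}. \tag{3.15}$$

Assign a piece to *block* $b\in\mathbb Z$ if its first cell $c$ has $ch\in[b\Delta,(b+1)\Delta)$. The *target cells* of block $b$ are those $c'$ with $c'h'$ in the same interval. Put $f'_{c'}=N'_{c'}/(nh')$ and $\underline f_b=\{f(b\Delta)-C_1\Delta\}_+$. Since $h/\Delta\le\Delta$, a large enough constant $C_1$ ensures that $\underline f_b\le f'_{c'}$ on target cells, and that $0\le f_c-\underline f_b\le2C_1\Delta$ on pieces of block $b$. For $c,d$ in such a piece,
$$0\le f_cf_d-\underline f_b^{\,2}\le4C_1\Delta(f_cf_d)^{1/2}.$$
Replacing $f_cf_d$ by $\underline f_b^{\,2}$ therefore changes the mean of (3.12) by at most a further $C\delta\Delta E\sum w_c\le C\delta$.

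*Resampling.* Index the finitely many possible pieces by $j$. Let $\mu_j$ be $h/h'$ times the probability that piece $j$ occurs, and let $l_j$ be one more than its number of cells. If it belongs to block $b$, set
$$v_j=h'\underline f_b^{\,2}\sum_{c,d\in j}\langle\phi_c,\phi_d\rangle,\qquad e_j(y)=nh'\underline f_b\sum_{c\in j}D_y(\rho_c).$$
The preceding estimates, with (3.13)–(3.15), give
$$\sum\mu_jv_j\ge EV(\rho)-C\delta,\qquad\sum\mu_j|v_j|\le C\delta/\Delta,\qquad\sum\mu_jv_j^2\le C\delta^2,$$
$$\sum\mu_je_j(y)\le y+\kappa,\qquad\sum_{j\text{ in block }b}\mu_jl_j\le\Delta/h'+C/\Delta .$$
Lemma 6 applies. Take independent Poisson variables $\xi_j$ with means $(1-\Delta\log n)(1-\theta_j)\mu_j$. Each of the following events has probability tending to one.

(i) $\sum\xi_je_j(y)\le y+2\kappa$ for all $y$. This is Lemma 6.

(ii) $\sum\xi_jv_j\ge EV(\rho)-C\delta\log^2n$. Indeed, the variance is at most $C\delta^2$, and the mean differs from $\sum\mu_jv_j$ by at most
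$$\Delta\log n\sum\mu_j|v_j|+\Big(\sum\mu_j\theta_j^2\sum\mu_jv_j^2\Big)^{1/2}\le C\delta\log^2n .$$

(iii) In every block, $\sum\xi_jl_j\le\Delta/h'-1$. Here $\Delta/h'$ is of order $\Delta^{-3}$, so the mean falls short of the bound by at least $C^{-1}\Delta^{-2}\log n$. The variance is $O(\Delta^{-4})$ and $l_j\le2/\Delta$. Bernstein's inequality gives failure probability at most $\exp\{-(\log n)^2/C\}$ for each of the $O(n^2)$ blocks concerned.

Fix an outcome satisfying (i)–(iii). By (iii) we can place $\xi_j$ copies of each piece $j$ in the target cells of its block, leaving one unused cell after each copy. If cell $c$ is copied to $c'$, define
$$\rho'_{c'}(u)=1+(\underline f_b/f'_{c'})\,\phi_c(u-c'+c),\qquad c'\le u<c'+1,$$
with $0/0=0$. Let $\rho'$ be uniform on all other cells. Convexity gives $D_y(\rho')\le\sum\xi_je_j(y)$. Different copies are not adjacent, so (3.12) gives $V(\rho')=\sum\xi_jv_j+O(\delta)$. This proves Lemma 5, and completes the proof of Theorem 1. ∎

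PROOF OF THEOREMS 3 AND 4. Let $1/\eta\ge4$ be an integer, put $\chi=4/\eta$, and write $\|z\|$ for the distance from $z$ to the nearest integer.

LEMMA 7. *Let $Z_1,\dots,Z_m$ be independent with density $q\in L^2$, and fix an interval of length $S$. The probability that it contains no $s$ with $\max_i\|sZ_i\|\le\eta/4$ is at most $3m\chi^{2m}\|q\|_2S^{-1/2}$.*

PROOF. The periodic function $\psi(z)=\chi(1-\chi\|z\|)_+$ has mean $1$, and its Fourier coefficients $\psi_j$ are nonnegative with sum $\chi$. Let $W$ be the average of $\prod_i\psi(sZ_i)$ over the interval. Write $E\psi(sZ_1)\psi(s'Z_1)=1+r(s,s')$. Then
$$|r(s,s')|\le\sum_{(j,j')\ne(0,0)}\psi_j\psi_{j'}|\hat q(js+j's')| .$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the average of $|r|$ is at most $\chi^2\|q\|_2S^{-1/2}$. Since $0\le1+r\le\chi^2$, we have $|(1+r)^m-1|\le m\chi^{2m-2}|r|$. Hence $|EW^2-1|\le m\chi^{2m}\|q\|_2S^{-1/2}$. The same argument with one factor gives this bound for $|EW-1|$. Finally, $P(W=0)\le E(W-1)^2$. ∎

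Let $\Lambda(z)=(1-|z|)_+$ and $p(z)=(1-\|z\|/\eta)_+-\eta$. Given $b_0>0$ and integers $m(l)$, put $\nu_l=\chi^{5m(l)}$ and $b_l=b_0m(l)^{-a}$. We require that $m(l+1)\ge2^{\nu_l}$, and that $m(1)$ be so large that $\sum_{l\ge1} b_l\le1$. Define
$$K(z)=\Lambda(z)\Big\{1+\sum_{l\ge1}b_l\,p(\nu_lz)\Big\}.$$
The integer translates of $\Lambda$ sum to $1$ and $p$ has mean zero. So $K$ is a symmetric density, with $\frac34\Lambda\le K\le2\Lambda$.

Over a distance $d$, the terms with $\nu_l\le d^{-1/2}$ vary by $O(d^{1/2})$ in total. The others have $m(l)\ge C^{-1}\log(1/d)$, and their total height is $O\{(\log1/d)^{-a}\}$. Hence $K\in\mathcal K_a$.

We shall use sample sizes $n=n_l$ with $n^{4/5}/C\le m(l)\le n$. Drop the index $l$, and now let $L(z)=\Lambda(z)p(\nu z)$. Write $K=K^-+bL+K^+$, separating the earlier and later terms. Then $K^-$ has Lipschitz constant $O(\log n)$, and $\|K^+\|_\infty$ is smaller than any power of $1/n$. Integration by parts gives $\|K^-*L\|_\infty=O(\nu^{-1}\log n)$. Therefore, uniformly,
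$$J=(K^-*K^--2K^-)-2bL+O(b^2),\qquad b=O(n^{-3/5}).$$
Lemmas 1 and 2 and (3.2) give
$$\alpha_n(h)=A_n(h)+T_n-2b\,U(L,h)+o_p(n^{-4/5}). \tag{3.16}$$
Say that a set of observations is *in phase at $h$* if each has $\|\nu X_i/h\|\le\eta/4$. For two such observations,
$$L\{(X_i-X_j)/h\}\ge\tfrac14\Lambda\{(X_i-X_j)/h\}. \tag{3.17}$$

For Theorem 4, take $\eta=\frac14$, $b_0=1$ and $n_l=m(l)$. As $h$ runs through $H_n$, $\nu/h$ covers an interval of length at least $\nu$. By Lemma 7, with probability tending to one the whole sample is in phase at some $h\in H_n$. By Lemma 1 and (3.1), $U(\Lambda,h)\to R(f)$ uniformly, in probability. At that $h$, (3.16), (3.17) and (2.3) give
$$r_n(h)\le-\{\tfrac12R(f)+o_p(1)\}n^{-a}.$$
This proves Theorem 4.

For Theorem 3, take $a=3/4$. We shall choose $\eta$, $\beta$ and $b_0$, in that order. Fix $x_0$ with $f(x_0)>0$, and put
$$h_1=\beta n^{-1/5},\qquad m=\lceil f(x_0)nh_1\rceil,$$
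letting $n_l$ increase fast enough to meet the requirements on $m(l)$.

With probability tending to one, between $m/3$ and $m$ observations fall in $I=[x_0,x_0+h_1/2]$. Given their indices, they are independent with a density of $L^2$ norm $O(h_1^{-1/2})$. By Lemma 7, with probability tending to one they are in phase at some point of $[h_1,2h_1]$. Let $\tilde h$ be the least such point. By (3.17), pairs within $I$ contribute at least
$$m^2/(160n^2h_1)\ge c_0m/n,\qquad c_0=f(x_0)/160,$$
to $U(L,\tilde h)$.

Now condition also on the values of the observations in $I$, which determine $\tilde h$. The others are independent, with density $\tilde f$ proportional to $f$ off $I$. The function $u\mapsto\Lambda(u)\tilde f(x-\tilde hu)$ has total variation at most $C$, uniformly in $x$. Integration by parts shows that the contribution of the remaining pairs has conditional mean $O(1/\nu)$. One observation alters it by at most $4/(nh_1)$, so its conditional variance is $O(n^{-3/5})$. As $m/n$ is of order $n^{-1/5}$,
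$$U(L,\tilde h)\ge\{c_0+o_p(1)\}\,m/n. \tag{3.18}$$

Since $\frac34\Lambda\le K\le2\Lambda$, we have $\gamma\ge\gamma_0>0$, where $\gamma_0$ depends only on $f$. Put $h_2=\gamma_0n^{-1/5}/(2\Gamma)$, and require $\varepsilon\le\beta<\gamma_0/(4\Gamma)$. We have $|L|\le1$ and $\int|L|\le2\eta$, and Lemma 1 applies with $x=6m\log_2\chi$. Together with (3.2) it gives, with probability tending to one,
$$\sup_{h\in H_n,\,h\ge h_2}U(L,h)\le C_2\,\frac mn\,\{\eta\log\chi+\beta\Gamma\log^2\chi+o(1)\},$$
where $C_2$ depends only on $f$. Choose $\eta$, and then $\beta$, so small that the right side is eventually below $c_0m/(2n)$. By (3.16) and (3.18),
$$\inf_{h\in H_n,\,h\ge h_2}\alpha_n(h)-\alpha_n(\tilde h)\ge c_0bm/n-A_n(\tilde h)+o_p(n^{-4/5}).$$
Here $bm/n\ge b_0\{\beta f(x_0)\}^{1/4}n^{-4/5}$, while $n^{4/5}A_n(\tilde h)$ has a bound depending only on $\beta$ and $f$. For large enough $b_0$ we therefore have $\hat h<h_2\le h^*/(2\Gamma)$ with probability tending to one. On that event
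$$A_n(\hat h)\ge2\Gamma R(K)/(nh^*)=\tfrac85\Gamma A_n(h^*).$$
Theorem 3 now follows from (2.3). ∎
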